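# A SHORT PROOF OF THE PAC-BAYES BOUND FOR META-ADAPTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In meta-adaptation, the sample from a new task is used both to revise a learned distribution over priors and to train a predictor from a sampled prior. Friedman & Meir (2023) bounded the error of this procedure by lifting a PAC-Bayes theorem for stochastic kernels to two levels. We prove their main theorem by averaging $\log t\le t-1$ once and applying Markov's inequality. The proof needs no kernel theorem, variational formula, Jensen's inequality or chain rule. It keeps the original constants and covers all hyper-posteriors simultaneously. We also give short derivations of the consequences for Gibbs learners, and show that the separate low-error bound of that paper needs a correction, which we supply.

## 1 INTRODUCTION

A learner with few examples from a new task must rely on experience from earlier ones. PAC-Bayes analyses of meta-learning store this experience in a distribution over priors (Pentina & Lampert, 2014; Amit & Meir, 2018). Friedman & Meir (2023) allow that distribution to be adapted to the new task. Their main result, Theorem 3.2 of their paper, charges for the adaptation through one KL-divergence and for the base learner through an exponential moment.

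Their proof invokes the theorem of Rivasplata et al. (2020) on data-dependent priors. Behind it lies the classical PAC-Bayes argument, found for example in Maurer (2004) and Germain et al. (2009). That argument first changes measure, through Jensen's inequality or the formula of Donsker & Varadhan (1975), and then applies Markov's inequality. Picard-Weibel & Guedj (2022) obtain change-of-measure inequalities from the pointwise Fenchel-Young inequality, and recover the Donsker-Varadhan formula by optimizing a scalar shift.

In this work, we observe that the meta-adaptation bound does not need the sharp change-of-measure inequality. We only have to determine the sign of the difference between the two sides of the bound, and a linear estimate does so with no loss. The estimate is the textbook one used to show that relative entropy is nonnegative (e.g. Gallager, 1968). It is also the inequality of Picard-Weibel & Guedj at one fixed shift.

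## 2 BACKGROUND

### 2.1 LOSSES AND DIVERGENCES

Fix a test task $\mathcal D$ on $\mathcal Z$, a sample $S=(z_1,\dots,z_m)\sim\mathcal D^m$, and a measurable loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$. The expected error, the empirical error and their gap are

$$\mathcal L(h)\triangleq\mathbb E_{z\sim\mathcal D}\,\ell(h,z),\qquad \hat{\mathcal L}(h,S)\triangleq\frac1m\sum_{i=1}^m\ell(h,z_i),\qquad \Delta(h,S)\triangleq\mathcal L(h)-\hat{\mathcal L}(h,S).$$

If a distribution $\nu$ has density $r$ with respect to a distribution $\mu$, then $D_{KL}(\nu\|\mu)\triangleq\mathbb E_\mu[r\log r]$, with $0\log0=0$. Otherwise the divergence is infinite. We write $\mathrm{kl}(q\|p)$ for the divergence between Bernoulli distributions with means $q$ and $p$.

### 2.2 THE META-LEARNING SETTING

Let $\mathcal M(\mathcal H)$ be the space of distributions over $\mathcal H$, which we call priors. A *base learner* is a Markov kernel that maps a prior $P$ and a sample $S$ to a distribution $Q(P,S)$ over $\mathcal H$. Meta-training supplies a distribution $\mathcal Q_{1:N}$ over priors, fixed before $S$ is drawn. A *hyper-posterior* is any distribution $\mathcal Q$ over priors. Its errors, both of which depend on $S$, are

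$$\mathcal L(\mathcal Q,\mathcal D)\triangleq\mathbb E_{P\sim\mathcal Q}\mathbb E_{h\sim Q(P,S)}\mathcal L(h),\qquad \hat{\mathcal L}(\mathcal Q,S)\triangleq\mathbb E_{P\sim\mathcal Q}\mathbb E_{h\sim Q(P,S)}\hat{\mathcal L}(h,S).$$

We denote the average before adaptation, and the associated exponential moment, by

$$\langle\,\cdot\,\rangle_S\triangleq\mathbb E_{P\sim\mathcal Q_{1:N}}\mathbb E_{h\sim Q(P,S)}[\,\cdot\,],\qquad \xi(\lambda)\triangleq\mathbb E_S\big\langle e^{\lambda\Delta}\big\rangle_S.$$

## 3 BOUNDS FOR META-ADAPTATION

The main result is in Section 3.1. Sections 3.2 and 3.3 concern Gibbs learners and play no part in its proof.

### 3.1 The generic bound

**Theorem 3.1.** (Theorem 3.2 of Friedman & Meir (2023)) Fix $\mathcal D$, $\mathcal Q_{1:N}$, a base learner, $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, simultaneously for all hyper-posteriors $\mathcal Q$,

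$$\mathcal L(\mathcal Q,\mathcal D)\le\hat{\mathcal L}(\mathcal Q,S)+\frac1\lambda D_{KL}(\mathcal Q\|\mathcal Q_{1:N})+\frac1\lambda\log\frac{\xi(\lambda)}{\delta}.\tag{1}$$

The complete proof is in Appendix A.1. It uses the weight $w=\delta e^{\lambda\Delta}/\xi(\lambda)$, whose mass $W=\langle w\rangle_S$ has mean $\delta$. If $\mathcal Q$ has density $r$, then $\lambda$ times the excess of the left side of (1) over the right side is

$$\big\langle r\log(w/r)\big\rangle_S\ \le\ \langle w-r\rangle_S\ =\ W-1.\tag{2}$$

So (1) can fail only when $W>1$, which has probability at most $\delta$.

**Strength of the statement.** Friedman & Meir state the theorem for one hyper-posterior at a time, while their appendix asserts it uniformly. Theorem 3.1 covers both versions, because $W$ does not involve $\mathcal Q$. In particular, (1) may be minimized over $\mathcal Q$ after seeing $S$. They also remark that the loss need not be bounded, and the same is true of our proof.

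**Comparison with earlier proofs.** The original proof builds two kernels on pairs $(P,h)$, applies the theorem of Rivasplata et al. (2020), identifies the exponential moment, and decomposes the joint divergence. None of these steps is needed here.

The shortest earlier route that we know is to run the classical argument directly. In our notation, it uses Jensen's inequality or the Donsker-Varadhan formula to establish

$$\big\langle r\log(w/r)\big\rangle_S\le\log W,\tag{3}$$

and then applies Markov's inequality. Proved from first principles, (3) is (2) followed by a further step: replace $w$ by the normalized weight $w/W$ and extract the random normalizer. This step can be dropped, since $\log W$ and $W-1$ always have the same sign. Our gain over that route is therefore the removal of its one lemma. The gain in length is small, since that route is already short, and the final use of Markov's inequality is the same.

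**Why we do not quote the change of measure.** Doing so would assume a special case of the theorem. Take $m=1$, $z$ uniform on $\{-1,1\}$, $\mathcal H=[-\frac12,\frac12]$ and $\ell(h,z)=\frac12-hz$. For any measurable $g:\mathcal M(\mathcal H)\to\mathcal H$, let the base learner return $h=z\,g(P)$. Then $\Delta=g(P)$ for every sample, and letting $\delta\uparrow1$ in (1) gives the Donsker-Varadhan inequality

$$\mathbb E_{\mathcal Q}[\lambda g]\le D_{KL}(\mathcal Q\|\mathcal Q_{1:N})+\log\mathbb E_{\mathcal Q_{1:N}}e^{\lambda g}.$$

### 3.2 Consequences for Gibbs posteriors

**Definition 3.1.** For $\beta,\gamma>0$, the Gibbs base learner and the Gibbs hyper-posterior are

$$Q^\beta(P,S)(dh)\propto e^{-\beta\hat{\mathcal L}(h,S)}P(dh),\qquad \mathcal Q^\gamma(dP)\triangleq Z^{-1}\exp\!\big(-\gamma\,\mathbb E_{h\sim Q^\beta(P,S)}\hat{\mathcal L}(h,S)\big)\,\mathcal Q_{1:N}(dP),$$

where $Z$ is the normalizing constant.

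By definition, $D_{KL}(\mathcal Q^\gamma\|\mathcal Q_{1:N})=-\gamma\hat{\mathcal L}(\mathcal Q^\gamma,S)-\log Z$. Jensen's inequality gives $-\log Z\le\gamma\hat{\mathcal L}(\mathcal Q_{1:N},S)$. Substituting in (1), as Friedman & Meir do, yields their Corollary 3.3, now for all $\gamma$ at once.

**Corollary 3.2.** Fix $\lambda>0$, $\delta\in(0,1)$ and the base learner $Q^\beta$. With probability at least $1-\delta$, for all $\gamma>0$,

$$\mathcal L(\mathcal Q^\gamma,\mathcal D)\le\Big(1-\frac\gamma\lambda\Big)\hat{\mathcal L}(\mathcal Q^\gamma,S)+\frac\gamma\lambda\hat{\mathcal L}(\mathcal Q_{1:N},S)+\frac1\lambda\log\frac{\xi(\lambda)}\delta.$$

To evaluate these bounds, one needs an estimate of $\xi(\lambda)$.

**Proposition 3.3.** For the base learner $Q^\beta$ and every $\lambda>0$,

$$\log\xi(\lambda)\le\frac{(\lambda+2\beta)^2}{8m}\qquad\text{and}\qquad\log\xi(\lambda)\le\frac{\lambda\beta}{m}+\frac{\lambda^2}{8m}.$$

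The first inequality is due to Maurer (2024, Theorem 3.4), who uses a bounded-differences martingale estimate. The second is a consequence of the first. Our proof, in Appendix A.2, needs only independent sums. It compares $Q^\beta$ with the Gibbs distribution of the expected error, a device of Catoni (2007) and Lever et al. (2013).

At $\lambda=\sqrt m$ we obtain $\frac18+\beta/\sqrt m$. This is smaller than the value $2+\log(1+\sqrt e)+2\beta/\sqrt m$ used by Friedman & Meir, so their explicit Gibbs bound follows as well.

### 3.3 The low error setting

Theorem 3.5 of Friedman & Meir is a separate claim about $Q^\beta$. It asserts that with probability at least $1-\delta$, uniformly in $\mathcal Q$,

$$m\,\mathrm{kl}\big(\hat{\mathcal L}(\mathcal Q,S)\,\|\,\mathcal L(\mathcal Q,\mathcal D)\big)-D_{KL}(\mathcal Q\|\mathcal Q_{1:N})\le\frac{2\beta^2}{m}+\beta\sqrt{\frac{2\log(4/\delta)}{m}}+\log\frac{4\sqrt m}{\delta}.\tag{4}$$

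This uniform statement is false.

**Proposition 3.4.** For all $\delta,\varepsilon\in(0,1)$, there are finite spaces $\mathcal Z,\mathcal H$, a zero-one loss, and choices of $\mathcal D$, $\mathcal Q_{1:N}$ and $m$ with the following property. For $\beta=\sqrt m$, with probability at least $1-\varepsilon$, some hyper-posterior violates (4).

The construction is in Appendix A.3. Claim (4) was deduced from Theorem 4.2 of Dziugaite & Roy (2018), which requires a differentially private mechanism whose output is the prior *distribution*. For the Gibbs learner, privacy holds only for a *single draw* from that distribution. The example also rules out versions of their theorem that keep its conclusion while assuming only this weaker property (compare Rivasplata et al., 2020, Section 2.2).

A valid bound results if the divergence is given a coefficient larger than one.

**Theorem 3.5.** Fix $m\ge8$, $\theta,\delta\in(0,1)$ and the base learner $Q^\beta$. With probability at least $1-\delta$, for all $\mathcal Q$,

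$$m\,\mathrm{kl}\big(\hat{\mathcal L}(\mathcal Q,S)\,\|\,\mathcal L(\mathcal Q,\mathcal D)\big)\le\frac1\theta\left(D_{KL}(\mathcal Q\|\mathcal Q_{1:N})+\log\frac1\delta+\frac{\beta^2}{2(1-\theta)m}\right)+\log(2\sqrt m).$$

The proof is in Appendix A.4. It uses Hölder's inequality to separate the effect of the learner from that of the loss, following Maurer (2024).

## 4 DISCUSSION AND FUTURE WORK

The meta-adaptation bound follows from one scalar inequality and one first-moment estimate. Both ingredients are classical. The simplification comes from placing $\delta$ and $\xi(\lambda)$ inside the weight at the outset, so that no sample-dependent normalization is needed.

Proposition 3.4 leaves the main theorem and its Gibbs corollary intact. We have not determined the best constants in Theorem 3.5, and finding the sharp replacement for (4) is a natural next step.

## A APPENDIX

### A.1 PROOF OF THE GENERIC BOUND

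*Proof of Theorem 3.1.* Put $w=\delta e^{\lambda\Delta}/\xi(\lambda)$ and $W(S)=\langle w\rangle_S$, so that $\mathbb E_SW=\delta$.

Suppose that some $\mathcal Q$ violates (1) at the sample $S$. Its divergence is then finite, so it has a density $r=r(P)$ with respect to $\mathcal Q_{1:N}$, and $\langle r\rangle_S=1$. The inequality $\log t\le t-1$ gives $r\log(w/r)\le w-r$, with the left side read as $0$ where $r=0$. Hence

$$
\begin{aligned}
0&<\lambda\big(\mathcal L(\mathcal Q,\mathcal D)-\hat{\mathcal L}(\mathcal Q,S)\big)-\log\frac{\xi(\lambda)}\delta-D_{KL}(\mathcal Q\|\mathcal Q_{1:N})\\
&=\langle r\log w-r\log r\rangle_S\ \le\ \langle w-r\rangle_S\ =\ W(S)-1.
\end{aligned}
$$

Every sample admitting a violation thus lies in $\{W>1\}$, and $\Pr(W>1)\le\mathbb E_SW=\delta$. □

**Remark A.1.** Boundedness of the loss serves only to make the terms finite. For an unbounded nonnegative loss with $0<\xi(\lambda)<\infty$, the same proof covers every $\mathcal Q$ whose two errors are finite.

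The proof also applies with $\lambda\Delta$ replaced by any measurable $f(h,S)\ge0$ with $\xi_f\triangleq\mathbb E_S\langle e^f\rangle_S<\infty$. It then shows that with probability at least $1-\delta$, for all $\mathcal Q$,

$$\mathbb E_{P\sim\mathcal Q}\mathbb E_{h\sim Q(P,S)}f\le D_{KL}(\mathcal Q\|\mathcal Q_{1:N})+\log(\xi_f/\delta).\tag{5}$$

### A.2 THE LOG-MOMENT OF THE GIBBS LEARNER

We use Hoeffding's lemma (Hoeffding, 1963): if $X$ has mean zero and takes values in an interval of length $c$, then $\mathbb Ee^X\le e^{c^2/8}$.

*Proof of Proposition 3.3.* For each prior $P$, define the distribution $G_P(dh)\propto e^{-\beta\mathcal L(h)}P(dh)$, which does not depend on $S$. Jensen's inequality in the denominator gives

$$\frac{dQ^\beta(P,S)}{dG_P}(h)=\frac{e^{\beta\Delta(h,S)}}{\mathbb E_{g\sim G_P}e^{\beta\Delta(g,S)}}\le e^{U},\qquad U\triangleq\beta\big(\Delta(h,S)-\mathbb E_{g\sim G_P}\Delta(g,S)\big).$$

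By Tonelli's theorem, every measurable $f(h,S)$ therefore satisfies

$$\mathbb E_S\langle e^f\rangle_S\le\mathbb E_{P\sim\mathcal Q_{1:N}}\mathbb E_{h\sim G_P}\mathbb E_S\,e^{f+U}.\tag{6}$$

For fixed $P$ and $h$, the variable $\lambda\Delta+U$ is a sum of $m$ independent centered terms, each lying in an interval of length $(\lambda+2\beta)/m$. Hoeffding's lemma and (6) give the first inequality.

If $\lambda\ge\beta$, the second follows from $(\lambda+2\beta)^2\le\lambda^2+8\lambda\beta$. If $\lambda<\beta$, concavity of $t\mapsto t^{\lambda/(2\beta)}$ and the first inequality give

$$\log\xi(\lambda)\le\frac{\lambda}{2\beta}\log\xi(2\beta)\le\frac{\lambda\beta}m.\qquad\square$$

### A.3 A COUNTEREXAMPLE TO THE UNIFORM LOW-ERROR BOUND

*Proof of Proposition 3.4.* For an integer $k\ge1$, set $m=16k^2$, $\beta=4k$ and $K=2^k$, and take an integer $n\ge m^2/\varepsilon$. Let $\mathcal D$ be uniform on $\mathcal Z=\{1,\dots,n\}\times\{0,1\}$. Let $\mathcal H=\{0,1\}^n$ and $\ell(h,(x,y))=\mathbf 1[h_x\ne y]$. Every hypothesis has expected error $\frac12$.

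Draw $h_1,\dots,h_K$ independently and uniformly from $\mathcal H$, and let $P$ be their empirical distribution. Define $\mathcal Q_{1:N}$ to be the law of $P$.

With probability at least $1-m^2/n\ge1-\varepsilon$, the $m$ inputs in $S$ are distinct. Fix such a sample. A uniform hypothesis makes a $\mathrm{Binomial}(m,\frac12)$ number of errors on it, so the set $A=\{h:\hat{\mathcal L}(h,S)=0\}$ has uniform measure $2^{-m}$. Let $\mathcal Q$ be the law of $P$ conditioned on $h_1\in A$.

We first bound the divergence. By symmetry, conditioning on $h_j\in A$ gives the same law for every $j$. Averaging over $j$ shows that $\mathcal Q$ has density $r(P)=2^mP(A)$. By Jensen's inequality and $K\le2^m$,

$$D_{KL}(\mathcal Q\|\mathcal Q_{1:N})\le\log\mathbb E_{\mathcal Q}\,r=\log\frac{2^m+K-1}{K}\le(m+1-k)\log2.$$

Next we bound $q\triangleq\hat{\mathcal L}(\mathcal Q,S)$. Since $h_1\in A$, it contributes no empirical error, and the Gibbs normalizer $\sum_je^{-\beta\hat{\mathcal L}(h_j,S)}$ is at least $1$. The other $h_j$ remain uniform, so Hoeffding's lemma gives

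$$q\le\sum_{j=2}^K\mathbb E\,e^{-\beta\hat{\mathcal L}(h_j,S)}\le Ke^{-\beta/2+\beta^2/(8m)}=2^ke^{-2k+1/8}\le e^{-k}.$$

The binary entropy of $q$ is at most $q\log(e/q)\le(k+1)e^{-k}$. Since $\mathrm{kl}(q\|\frac12)$ equals $\log2$ minus this entropy, the left side of (4) is at least

$$(k-1)\log2-16k^2(k+1)e^{-k}.$$

The right side of (4) equals $2+\sqrt{2\log(4/\delta)}+\log(16k/\delta)$. The former grows linearly in $k$ and the latter logarithmically, so (4) fails for large $k$. □

For example, take $\delta=0.05$ and $k=25$, so that $m=10^4$. The left side exceeds $16$, while the right side is below $14$.

### A.4 PROOF OF THE CORRECTED LOW-ERROR BOUND

We use inequality (1) of Maurer (2004): if $\bar X$ is the average of $m\ge8$ i.i.d. variables in $[0,1]$ with mean $\mu$, then $\mathbb E\,e^{m\,\mathrm{kl}(\bar X\|\mu)}\le2\sqrt m$.

*Proof of Theorem 3.5.* Let $f=\theta m\,\mathrm{kl}(\hat{\mathcal L}(h,S)\|\mathcal L(h))$. For fixed $P$ and $h$, the variable $U$ of Appendix A.2 is a sum of $m$ independent centered terms, each lying in an interval of length $2\beta/m$. Hölder's inequality, Maurer's inequality and Hoeffding's lemma give

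$$\mathbb E_Se^{f+U}\le\big(\mathbb E_Se^{f/\theta}\big)^\theta\big(\mathbb E_Se^{U/(1-\theta)}\big)^{1-\theta}\le(2\sqrt m)^\theta\exp\frac{\beta^2}{2(1-\theta)m}.$$

By (6), the same quantity bounds $\xi_f$. By joint convexity of $\mathrm{kl}$, the left side of (5) is at least $\theta m\,\mathrm{kl}(\hat{\mathcal L}(\mathcal Q,S)\|\mathcal L(\mathcal Q,\mathcal D))$. Substituting both estimates in (5) and dividing by $\theta$ completes the proof. □
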